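# Efficient Lipschitz Flattening of Chart Auto-Encoders: Latent Dimension of Order $d^2$ Suffices, and Is Necessary in the Generic Group Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-chart latent spaces are usually justified by topology. Yet Whitney's theorem removes the topological obstruction for a $d$-manifold once a flat latent space has dimension $2d$. We ask what dimension is needed if the networks must also stay small and stable. We first show that a chart auto-encoder of polynomial size and polynomial Lipschitz constant can be converted into a plain auto-encoder of the same kind with latent dimension $2d(d+2)$. This assumes a bound on the covering numbers of the data and an inverse-polynomial error tolerance, which the conversion triples. We then show that order $d^2$ is necessary in the generic group model of cryptography. Our data manifolds are embedded cubes built from a group of prime order, each with an efficient exact atlas of $d+1$ disconnected charts. Consider a plain auto-encoder with polynomial Lipschitz constants and latent dimension $k\le cd^2$ that uses the group as a black box. For almost every labeling of the group, it has error above $1/4$ on a fraction $d^{-O(\lceil k/d\rceil)}$ of the data, even with $d^d$ group operations and $d^d$ bits of freely trained parameters. The exponent is sharp up to a constant factor for $k\ge d+2$.

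## 1 Introduction

An auto-encoder describes data by a latent code from which the data can be recovered. For data on a $d$-dimensional manifold, one hopes for a code with about $d$ coordinates. Schonsheck, Chen and Lai [1] pointed out that a flat latent space of this dimension may have the wrong topology. They introduced the **Chart Auto-Encoder (CAE)**, which has one encoder and one decoder for each chart of an atlas.

There is an obvious objection. A double torus does not fit in the plane, but it fits in $\mathbb R^3$, and every smooth $d$-manifold fits in $\mathbb R^{2d}$ [2]. Topology alone therefore lets charts save at most a factor of two in latent dimension. The architecture of [1] itself begins by mapping the data to about $2d$ dimensions, and ends with a decoder meant to invert this map. If that pair works, it is already a plain auto-encoder.

Embedding theorems, however, do not say that an embedding and its inverse are cheap to evaluate. So the question behind [1] is the following. *If a manifold has a small, stable atlas, what is the least dimension of a small, stable flat latent space?* Here small and stable mean that the size and the Lipschitz constants are polynomial in $d$.

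We show that the worst-case answer for black-box constructions has order $d^2$. The upper bound is an explicit ReLU network, valid for any CAE on data with controlled covering numbers. The lower bound is proved in the generic group model, in which algorithms may apply the operations of a group but cannot exploit how its elements are written. On our examples, with polynomial Lipschitz constants throughout, the comparison is:

| Representation | Cost | Latent dimension |
|---|---|---|
| Plain auto-encoder | unrestricted | $d$ suffices |
| CAE with $d+1$ charts | polynomial | $d$ suffices |
| Plain auto-encoder | polynomial | $2d(d+2)$ suffices |
| Generic plain auto-encoder | up to $d^d$ | more than $cd^2$ is necessary |

The examples are topological balls, so this advantage of charts does not come from the global topology of the data. We also determine how the fraction of badly reconstructed points decays as the latent dimension grows from $d$ to $cd^2$.

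### 1.1 Related Work

Topological obstructions to auto-encoding are studied in [1, 3, 4]. In the other direction, random projections embed a manifold stably in dimension nearly linear in $d$ [5]. Cohen, DeVore, Petrova and Wojtaszczyk [6] proved that a compact subset of Hilbert space covered by $2^n$ balls of radius $\epsilon$ has a 2-Lipschitz auto-encoder with latent dimension $26n$ and error $3\epsilon$. These results do not provide efficient decoders. Liu, Havrilla, Lai and Liao [7] concatenate $L$ charts into a continuous code of dimension $L(d+1)$. Our upper bound removes the dependence on $L$. Our lower bound shows that, for $L=d+1$, no generic method beats concatenation by more than a constant factor.

Kiani, Wang and Weber [8] proved hardness of supervised learning on manifolds. Pseudorandom sources are also known to resist efficient compression [9]. Our data, in contrast, are easy to compress to $d$ coordinates, and the difficulty appears only when the code must vary continuously. We know of no earlier lower bound of this kind above Whitney's dimension.

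Several tools are borrowed. Grouping charts by their rank in a sorted list adapts an argument of Milnor (see [10]), and random shifts are standard in metric decomposition [11]. The generic group model and the use of formal symbols follow Shoup [12]; preprocessing in this model is treated in [13]. We compare experiments by Patarin's method [14], and handle trained parameters by the multi-instance argument (see [15]). Locally consistent hashing in generic groups is studied in [16], and the link between rounding and covering theorems in [17].

## 2 Background on Charts and Flat Latent Spaces

All norms are maximum norms. Passing to Euclidean norms changes errors and Lipschitz constants by polynomial factors. The operations $\min$, $\max$ and $\operatorname{clip}(t)=\min(1,\max(0,t))$ act coordinatewise, and ReLU units compute them exactly. A ReLU network is an acyclic circuit of affine maps and ReLU units. Its size is its number of nonzero parameters.

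**Definition 1.** A *CAE* with $L$ charts of dimension $d$ consists of maps $\mathbf E_\alpha:[0,1]^m\to[0,1]^d$ and $\mathbf D_\alpha:[0,1]^d\to[0,1]^m$. It is *$\epsilon$-faithful* on $\mathcal M\subset[0,1]^m$ if
$$\min_\alpha\|x-\mathbf D_\alpha\mathbf E_\alpha(x)\|\le\epsilon\qquad\text{for all }x\in\mathcal M,$$
and *exact* if this holds with $\epsilon=0$. A *plain auto-encoder* $(\mathbf E,\mathbf D)$ has one chart, whose dimension we denote by $k$.

The chart predictor of [1] is omitted, since one can select the chart with the least error.

To see why a continuous code may be long, consider a curve passing through strings $y_0,y_1,y_2,\dots$. Suppose each string is easy to compute from its neighbors, while the index $i$ is hard to compute from $y_i$. A chart stores one string and a local offset. A continuous encoder must change $y_i$ into $y_{i+1}$ gradually, and a half-overwritten string is useless. The natural remedy is to keep two registers and overwrite one while the other remains readable.

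In dimension $d$, Lebesgue's covering theorem suggests that $d+1$ registers must be readable at some point. If a string has about $d\log d$ bits and coordinates have polynomial precision, each register takes about $d$ coordinates. Theorem 3 turns this intuition into a bound for every generic encoding, whether or not it uses registers.

## 3 The Latent Dimension of Efficient Auto-Encoders

This section defines the examples and the model and states the results. Full proofs are in Appendix A.

**The data manifolds.** Put
$$q=d^{10},\qquad b=\lceil30\log_2d\rceil,\qquad n=bd,\qquad Q=[0,q-2]^d.$$
Fix a prime $p$ with $q^d\le p\le2q^d$ and a set $\mathcal Y\subset\{0,1\}^n$ of $p$ *labels*. A *labeling* is a bijection $\sigma:\mathbb Z_p\to\mathcal Y$. Computing $\sigma^{-1}$ is the discrete logarithm problem. The homomorphism
$$\iota:\mathbb Z^d\to\mathbb Z_p,\qquad\iota(A)=\sum_iA_iq^{i-1},$$
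is injective on every box with at most $q$ integer points per side.

For $u\in\mathbb R^d$ and $\alpha=0,\dots,d$, write
$$u-\tfrac{\alpha}{d+1}\mathbf 1=A_\alpha(u)+t_\alpha(u),\qquad A_\alpha\in\mathbb Z^d,\quad t_\alpha\in[0,1)^d.$$
Let $\chi:[0,1]\to[0,1]$ be a $C^2$ quintic spline with rational coefficients that vanishes within $\frac1{4(d+1)}$ of the endpoints and equals one at distance at least $\frac1{2(d+1)}$ from them. We take $|\chi'|=O(d)$ and $|\chi''|=O(d^2)$, and set $w(t)=\prod_i\chi(t_i)$. Each coordinate of $u$ gives a factor below one for at most one $\alpha$. Hence
$$\text{for every }u\text{ there is an }\alpha\text{ with }w(t_\alpha(u))=1.\tag{1}$$
Define a map with $d+1$ blocks of coordinates,
$$X_\sigma(u)=\Big(w(t_\alpha)\cdot\big(1,\ t_\alpha,\ \sigma(\iota A_\alpha)\big)\Big)_{\alpha=0}^d\in[0,1]^m,\qquad m=(d+1)(1+d+n).$$
The data manifold is $\mathcal M_\sigma=X_\sigma(Q)$. The data distribution $\mu_\sigma$ is the image of the uniform distribution on $Q$.

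**Generic auto-encoders.** The *group oracle* takes $y,y'\in\mathcal Y$ and $i,j,c\in\mathbb Z_p$ and returns
$$\sigma\big(i\,\sigma^{-1}(y)+j\,\sigma^{-1}(y')+c\big).$$

**Definition 2.** A *generic architecture* with latent dimension $k$, $S$ parameter bits and $T$ calls is a family of deterministic procedures
$$\mathbf E_\theta:[0,1]^m\to[0,1]^k,\qquad\mathbf D_\theta:[0,1]^k\to[0,1]^m,\qquad\theta\in\{0,1\}^S.$$
They may perform arbitrary measurable computations. They access $\sigma$ only through the group oracle, and each makes at most $T$ calls whatever the answers.

The parameter $\theta$ may be any function of $\sigma$, so training can use unlimited data and time. The *failure probability* is
$$\eta(\sigma,\theta)=\mu_\sigma\{x:\|x-\mathbf D_\theta\mathbf E_\theta(x)\|>1/4\}.$$
For comparison, the constant output $\frac12\mathbf 1$ has error at most $1/2$.

### 3.1 Main Theoretical Results

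The first result holds for arbitrary data sets and involves no oracle.

**Theorem 1 (Flattening).** Let $0<\epsilon\le1\le\Lambda$. Suppose $\mathcal M\subset[0,1]^m$ has an $\epsilon$-faithful CAE with $L$ charts of dimension $d$, all of whose maps are $\Lambda$-Lipschitz. Let $r<L$ and $K$ be positive integers; charts may be repeated to increase $L$. For every Borel probability measure $\mu$ on $\mathcal M$ there is a plain auto-encoder with latent dimension $r(d+2)$ such that
$$\mu\{x:\|x-\mathbf D\mathbf E(x)\|>3\epsilon\}\le(L^2/K)^r,$$
$$\operatorname{Lip}\mathbf E\le16rK\Lambda^2/\epsilon,\qquad\operatorname{Lip}\mathbf D\le2\max(L,\Lambda).$$
It consists of one copy of each $\mathbf E_\alpha$, $r+1$ copies of each $\mathbf D_\alpha$, and ReLU layers of size $O(rL(L+m+d))$.

Suppose also that, for every $h\in(0,1]$, $\mathcal M$ can be covered by at most $(\Lambda/h)^d$ sets of diameter at most $h$. If $r=2d$ and $K>8\Lambda^3L^4/\epsilon$, the auto-encoder can be chosen $3\epsilon$-faithful on all of $\mathcal M$.

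Next, our examples are geometrically simple and have cheap atlases.

**Theorem 2 (A small atlas).** There is an absolute constant $a_0$ such that the following hold for all large $d$ and every labeling $\sigma$.

1. $\mathcal M_\sigma$ is a $C^2$ embedded cube of reach at least $d^{-a_0}$. It has an exact plain auto-encoder with latent dimension $d$ and $d^{a_0}$-Lipschitz maps.
2. $\mathcal M_\sigma$ has an exact CAE with $d+1$ charts of dimension $d$ and $d^{a_0}$-Lipschitz maps. The encoders are linear and independent of $\sigma$. Each decoder makes at most $d$ oracle calls.
3. Suppose membership in $\mathcal Y$ and the group law on $\mathcal Y$ have Boolean circuits of size $W$. For $0<\epsilon<1$, the maps in part 2 can be replaced by ReLU networks forming an $\epsilon$-faithful CAE of size $\operatorname{poly}(W,d,1/\epsilon)$ and Lipschitz constant $\operatorname{poly}(d,1/\epsilon)$.

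Part 3 applies with $W=\operatorname{poly}(d)$ when $\mathcal Y$ is the set of points of an elliptic curve of order $p$. Each chart domain is a disjoint union of small cubes, as in the usual construction of an atlas with $d+1$ charts.

Our main result is the lower bound.

**Theorem 3 (Quadratic lower bound).** For every integer $a\ge1$ there are $c,C>0$ such that the following holds for all large $d$. Fix a generic architecture with latent dimension $1\le k\le cd^2$ and $S,T\le d^d$. For all but a fraction $2^{-d^d}$ of the labelings $\sigma$, every $\theta$ for which $\mathbf E_\theta$ and $\mathbf D_\theta$ are $d^a$-Lipschitz satisfies
$$\eta(\sigma,\theta)\ge d^{-C\lceil k/d\rceil}.$$

This covers every network assembled from layers described by $d^d$ bits and up to $d^{d-1}$ black-box copies of the chart maps in Theorem 2(2). For $k=O(d)$, it gives mean squared error at least $1/\operatorname{poly}(d)$. In particular, it applies to a generic initial encoder into $2d$ dimensions, as proposed in [1], together with the decoder meant to invert it.

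**Corollary 4 (Matching bounds).** For large $d$, generic architectures with polynomial $S$, $T$ and Lipschitz constants attain, for every $\sigma$,
$$\eta\le d^{-\lfloor k/(d+2)\rfloor}\quad\text{if }d+2\le k\le d^2,\qquad\eta=0\quad\text{if }k=2d(d+2).$$
Thus, in the setting of Theorem 3 with $a$ sufficiently large, the optimal failure probability is $d^{-\Theta(k/d)}$ for $d+2\le k\le cd^2$. The least latent dimension of a $\frac14$-faithful representation is $\Theta(d^2)$.

**Sketch of proof of Theorem 3.** We run the auto-encoder on a fine grid in a random $r$-dimensional slice of $Q$, with $r$ of order $k/d$. To reconstruct a point, the decoder must at some moment produce a label that depends on the position of the slice. We color the point by the first such label. Points on opposite facets of the slice are unlikely to share a color, so Lebesgue's theorem gives a grid cell with $r+1$ colors.

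The codes of its corners are so close that they round to vertices of one latent simplex. This simplex is specified by $O(k\log d)$ bits, but it lets the decoder guess $r+1$ independent labels of about $10d\log_2 d$ bits each. With high probability no simplex does this. Repeating the experiment on many slices removes the effect of $\theta$. $\square$

**Remark 1.** Some restriction on the model is to be expected. If the group in Theorem 2(3) has polynomial-size circuits and so does $\sigma^{-1}$, then Lemma 6 turns the auto-encoder in part 1 into small ReLU networks. A version of Theorem 3 for all networks on a fixed elliptic curve would therefore prove a superpolynomial circuit lower bound for its discrete logarithm. We do not claim such a version.

**Remark 2.** The full image $X_\sigma(\mathbb R^d)$ is a closed torus $\mathbb R^d/\ker\iota$, on which the same CAE is exact. The cube $Q$ fills at least a quarter of its volume. Theorem 3 therefore holds for these closed manifolds as well.

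## 4 Network Architecture

We now describe the network in Theorem 1. Its latent space has $r$ registers of $d+2$ coordinates each. Charts are indexed by $\alpha=1,\dots,L$, and $\gamma=\epsilon/(2rK)$.

**Scores.** The only new free parameters are shifts $\delta_\alpha\in\{0,\epsilon/K,\dots,(K-1)\epsilon/K\}$. The network computes
$$f_\alpha(x)=\|x-\mathbf D_\alpha\mathbf E_\alpha(x)\|+\delta_\alpha$$
and sorts these as $f_{(1)}\le\dots\le f_{(L)}$, using $O(L^2)$ minimum and maximum gates.

**Gates.** For $j=1,\dots,r$, put
$$g_j=\operatorname{clip}\Big(\gamma^{-1}\min\big(f_{(j+1)}-f_{(j)},\ 3\epsilon-f_{(j)}\big)\Big).$$
If $g_j>0$, the set of the $j$ charts with lowest scores is well defined, and all its members have error below $3\epsilon$.

**Chart Selection.** With the empty maximum equal to zero, put
$$g_{j\alpha}=\min\Big(g_j,\operatorname{clip}\frac{f_{(j+1)}-f_\alpha}{\gamma}\Big),\qquad h_{j\alpha}=\operatorname{clip}\Big(g_{j\alpha}-\max_{\beta<\alpha}g_{j\beta}\Big).$$
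Then $g_{j\alpha}=g_j$ on that set and is zero elsewhere. So $h_{j\alpha}=g_j$ for the least index $\alpha_j$ in the set, and $h_{j\alpha}=0$ otherwise. The index $\alpha_j$ changes only when $g_j=0$.

**Encoder.** Register $j$ holds $(g_j,\nu_j,z_j)$, where
$$\nu_j=\max_\alpha\min\Big(h_{j\alpha},\frac\alpha{2L}\Big),\qquad z_j=\max_\alpha\min\Big(h_{j\alpha},\frac{\mathbf E_\alpha(x)}2\Big).$$
If $g_j\ge1/2$, then $2L\nu_j=\alpha_j$ and $2z_j=\mathbf E_{\alpha_j}(x)$ exactly.

**Decoder.** The output is
$$\max_{j,\alpha}\min\big(c_{j\alpha},\mathbf D_\alpha(\operatorname{clip}2z_j)\big),\qquad c_{j\alpha}=\operatorname{clip}\min\big(2g_j-1,\ 1-|2L\nu_j-\alpha|\big).$$

## 5 Conclusions

Charts can save a factor of order $d$ in latent dimension over efficient generic Lipschitz auto-encoders, even for data on a ball. Under the covering assumption of Theorem 1 they cannot save more. In the worst case, each further polynomial factor of reliability costs a flat latent space order $d$ coordinates. It remains open whether the lower bound can be proved for all networks under a standard hardness assumption, and whether it persists for atlases whose charts and overlaps are all balls.

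## Appendix A. Proofs

**Lemma 5 (Gating).** On a convex domain, let finitely many functions $g_\alpha$ take values in $[0,1]$, let $F_\alpha$ take values in $[0,1]^l$, and put $F=\max_\alpha\min(g_\alpha,F_\alpha)$.

(a) If each $g_\alpha$ is $\Lambda$-Lipschitz and each $F_\alpha$ is locally $\Lambda$-Lipschitz on $\{g_\alpha>0\}$, then $F$ is $\Lambda$-Lipschitz.

(b) Let $x\in[0,1]^l$. Suppose that, at a given point, some $g_\alpha=1$ and $\|F_\alpha-x\|\le\epsilon$ whenever $g_\alpha>0$. Then $\|F-x\|\le\epsilon$ at that point.

*Proof.* For (a), consider one term on a segment of length $h$. If $g_\alpha>0$ along the segment, the term is locally, hence globally, $\Lambda$-Lipschitz on it. Otherwise every coordinate of the term lies in $[0,\Lambda h]$ at both ends. For (b), every term is at most $x+\epsilon\mathbf 1$, and a term with $g_\alpha=1$ is at least $x-\epsilon\mathbf 1$. $\square$

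**Proof of Theorem 1.** The size bound follows from Section 4. The scores and their sorted values are $2\Lambda^2$-Lipschitz. Hence $g_j$ and $g_{j\alpha}$ are $4\Lambda^2/\gamma$-Lipschitz, and $h_{j\alpha}$ and $\mathbf E$ are $8\Lambda^2/\gamma$-Lipschitz. The bound for $\mathbf D$ follows from its formula.

Put $\Delta(x)=f_{(r+1)}(x)-f_{(1)}(x)$. We claim that the error at $x\in\mathcal M$ is at most $3\epsilon$ if
$$\Delta(x)\ge r\gamma=\epsilon/(2K).\tag{2}$$
Take the first $j\le r$ with $f_{(j+1)}-f_{(j)}\ge\gamma$. Since $f_{(1)}\le2\epsilon$, we have $f_{(j)}\le2\epsilon+(r-1)\gamma\le3\epsilon-\gamma$. Thus $g_j=1$ and $c_{j\alpha_j}=1$. Moreover, $c_{i\alpha}>0$ implies $g_i>1/2$ and $\alpha=\alpha_i$. The corresponding decoder output is then $\mathbf D_{\alpha_i}\mathbf E_{\alpha_i}(x)$, which is within $3\epsilon$ of $x$. Lemma 5(b) proves the claim.

Choose the shifts independently and uniformly. If $\Delta(x)<\epsilon/K$, then for some $\alpha$ there are $r$ other scores in $[f_\alpha,f_\alpha+\epsilon/K)$. Given $\delta_\alpha$, the other scores fall there independently, each with probability at most $1/K$. Therefore
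$$\Pr[\Delta(x)<\epsilon/K]\le L^{r+1}K^{-r}\le(L^2/K)^r.\tag{3}$$
Integrating against $\mu$ gives shifts satisfying the first assertion.

For the second, take $h=\epsilon/(8\Lambda^2K)$ and one point from each set of the cover. By (3) with $r=2d$, the probability that one of these points has $\Delta<\epsilon/K$ is at most
$$(8\Lambda^3K/\epsilon)^d(L^2/K)^{2d}=\big(8\Lambda^3L^4/(\epsilon K)\big)^d<1.$$
Fix shifts for which none does. As $\Delta$ is $4\Lambda^2$-Lipschitz, (2) holds throughout $\mathcal M$. $\square$

**Lemma 6 (From circuits to networks).** Let $F:[0,1]^j\to[0,1]^l$ be $\Lambda$-Lipschitz and let $H$ be a positive integer. Suppose a Boolean circuit of size $W$ computes $F$ to accuracy $1/H$ on the grid of mesh $1/H$. Then a ReLU network of size $\operatorname{poly}(W,j,l,H)$ and Lipschitz constant $4(j+1)H$ approximates $F$ uniformly within $(\Lambda+1)/H$.

*Proof.* For $\alpha=0,\dots,j$, shift the grid hyperplanes by $\frac{\alpha}{(j+1)H}\mathbf 1$. Let $\ell_\alpha(z)$ be the distance from $z$ to their union, and put $g_\alpha=\operatorname{clip}(4(j+1)H\ell_\alpha-1)$. These are ReLU networks of size $O(jH)$. By the argument for (1), some $g_\alpha(z)$ equals one.

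Where $g_\alpha>0$, steep ramps compute exactly the bits recording on which side of each hyperplane $z$ lies. Boolean gates, simulated by ReLU units, then select a point of the original grid in the closed cell containing $z$ and evaluate the circuit there. The clipped output $F_\alpha$ is locally constant on $\{g_\alpha>0\}$ and is within $(\Lambda+1)/H$ of $F(z)$ there. Apply Lemma 5. $\square$

**Proof of Theorem 2.** Each block of $X_\sigma$ vanishes near the set where $A_\alpha$ jumps. So $X_\sigma$ is $C^2$, its second derivatives are polynomially bounded, and it is $d^3$-Lipschitz for large $d$. Write block $\alpha$ of a general $x\in[0,1]^m$ as $(\omega,\tau,\beta)\in[0,1]\times[0,1]^d\times[0,1]^n$.

*Part 1.* Put
$$g_\alpha(x)=\operatorname{clip}\big(1-4\max(1-\omega,\operatorname{dist}(\beta,\{0,1\}^n))\big).$$
Where $g_\alpha>0$, we have $\omega>3/4$, and $\beta$ rounds to a locally constant string $y$. If $y=\sigma(\iota A)$ for some $A\in\{-1,\dots,q-2\}^d$, this $A$ is unique, and we set
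$$F_\alpha(x)=\operatorname{clip}\frac{A+\tau/\omega+\frac\alpha{d+1}\mathbf 1}{q-2}.$$
In all other cases set $F_\alpha(x)=0$. By Lemma 5 and (1), the map $\mathbf E=\max_\alpha\min(g_\alpha,F_\alpha)$ is 4-Lipschitz and satisfies $\mathbf E(X_\sigma(u))=u/(q-2)$ on $Q$. The decoder is $z\mapsto X_\sigma((q-2)z)$. In particular, $X_\sigma$ is a bi-Lipschitz embedding of $Q$.

Let $x=X_\sigma(u)$ and $x'=X_\sigma(u')$ with $u,u'\in Q$. By convexity, $dX_\sigma(u)(u'-u)$ lies in the tangent cone $\operatorname{Tan}(\mathcal M_\sigma,x)$. Taylor's formula and $\|u-u'\|\le4q\|x-x'\|$ give
$$\operatorname{dist}_2\big(x'-x,\operatorname{Tan}(\mathcal M_\sigma,x)\big)\le\operatorname{poly}(d)\,\|x'-x\|_2^2.$$
A closed set has reach at least $t$ if this distance is always at most $\|x'-x\|_2^2/(2t)$ [18, Theorem 4.18]. This proves the reach bound.

*Part 2.* Let $\langle\cdot\rangle:\mathbb R^n\to\mathbb R^d$ be the linear map that reads $bd$ bits as $d$ binary integers. Put
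$$\mathbf E_\alpha(x)=2^{-b}(\langle\beta\rangle+\tau).$$
If $2^bz=\langle y\rangle+t$ with $y\in\mathcal Y$ and $t\in[0,1)^d$, choose $A\in\mathbb Z^d$ with $\sigma(\iota A)=y$ and put
$$\mathbf D_\alpha(z)=w(t)\,X_\sigma\big(A+t+\tfrac\alpha{d+1}\mathbf 1\big).$$
Otherwise put $\mathbf D_\alpha(z)=0$. The choice of $A$ is immaterial because $X_\sigma$ is periodic under $\ker\iota$. The map vanishes near the boundary of every cell, so it is $O(2^bd^3)$-Lipschitz. It reconstructs $X_\sigma(u)$ exactly when $w(t_\alpha(u))=1$, and (1) shows that the CAE is exact.

The decoder does not need to find $A$. The label in block $\alpha'$ of its output is
$$\sigma\Big(\sigma^{-1}(y)+\iota\big\lfloor t+\tfrac{\alpha-\alpha'}{d+1}\mathbf 1\big\rfloor\Big),$$
which takes one oracle call for each $\alpha'\ne\alpha$.

*Part 3.* Given the constant $\sigma(1)$, an oracle call takes $O(\log p)$ applications of the group law. So $\mathbf D_\alpha$ has polynomial-size circuits on a grid, and Lemma 6 applies. $\square$

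The lower bound uses two geometric facts.

**Lemma 7 (Lebesgue).** Color $\{0,\dots,J\}^r$ so that no color occurs on two opposite facets. Then the corners of some unit cell carry at least $r+1$ colors.

*Proof.* Lebesgue's covering theorem [19, Chapter IV] states that a finite closed cover of an $r$-cube, no member of which meets two opposite facets, has a point in $r+1$ members. For each color, take the points of $[0,J]^r$ within $1/2$ of a grid point of that color. These sets form such a cover. The grid points within $1/2$ of any given point are corners of one cell. $\square$

**Lemma 8 (Rounding).** For every positive integer $H$, there are a triangulation of $[0,1]^k$ with $H^kk!$ simplices of dimension $k$ and a map $\rho$ from the cube to its vertices with the following properties. First, $\|\rho(z)-z\|\le1/H$. Second, if $\|z-z'\|<1/(2H(k+1))$, then $\rho(z')$ is a vertex of every simplex containing $z$.

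*Proof.* Divide each grid cube of side $1/H$ according to the order of the fractional parts of $Hz$. The barycentric coordinates are the successive gaps between $0$, these fractional parts, and $1$. The hat function of each vertex is therefore $2H$-Lipschitz. Let $\rho(z)$ be the first vertex, in a fixed order, with the largest hat function at $z$. The hat function of $\rho(z')$ is at least $1/(k+1)$ at $z'$, so it is positive at $z$. $\square$

**Proof of Theorem 3.** Put $R=d^d$, so that $p\ge R^{10}$. We may assume $S=T=R$. Set
$$r=\lceil(a+3)k/d\rceil,\qquad H=8d^a,\qquad J=d^{2a+12},\qquad G=(J+1)^r.$$
For small $c=c(a)\le1$ and large $d$, we have $(2a+13)r\le d$. Hence
$$G\le d^{(2a+13)r}\le R,\qquad H^kk!\le d^{(a+3)k}\le R^r.\tag{4}$$
Call $(\sigma,\theta)$ *good* if both maps are $d^a$-Lipschitz and $\eta(\sigma,\theta)\le1/(4G)$. By (4),
$$1/(4G)\ge d^{-C\lceil k/d\rceil}\qquad\text{with }C=(2a+13)(a+3)+1.$$
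It suffices to show that at most a fraction $2^{-R}$ of the labelings belong to a good pair.

*Step 1: a test on a random slice.* Let $q'=q-2-d^6$. Independently and uniformly choose
$$\xi\in\{0,\dots,q'-1\}^d,\qquad v_0\in[0,1)^d,\qquad v_1,\dots,v_r\in[0,d^5)^d.$$
For each of the $G$ points $s\in\{0,1/J,\dots,1\}^r$, put
$$\psi(s)=v_0+\sum_{i=1}^rs_iv_i,\qquad u_s=\xi+\psi(s)\in Q.$$
For large $d$, the density of $u_s$ is at most twice the uniform density on $Q$. Also, $\iota(\xi)$ takes each value with probability at most $2R^{-10}$.

Let $\alpha_s$ be the least index with $w(t_{\alpha_s}(u_s))=1$. It does not depend on $\xi$. The *run at $s$* forms $X_\sigma(u_s)$, computes
$$\zeta_s=\rho\big(\mathbf E_\theta(X_\sigma(u_s))\big),$$
and evaluates $\mathbf D_\theta(\zeta_s)$. It then *reads* a string from block $\alpha_s$ of the output by rounding the last $n$ coordinates. The test *passes* if:

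- (T1) every run reads the label of block $\alpha_s$ of its own input;
- (T2) for every grid cell, the points $\zeta_s$ at its corners are vertices of one latent simplex.

A good pair passes with probability at least $1/2$. Indeed, with probability at least $1-2G\eta\ge1/2$, all $G$ points have reconstruction error at most $1/4$. Rounding the code adds at most $d^a/H=1/8$, so (T1) holds. For two corners of a cell, the unrounded codes differ by at most
$$d^a\cdot d^3\cdot rd^5/J\le d^{-a-3}<\frac1{2H(k+1)}.$$
Lemma 8 gives (T2).

A run involves at most $d+1+6R\le B:=7R$ values of $\sigma$, counting both the arguments and the answers of its calls. The outcome of the test is determined by the slice and the values involved.

**Claim.** Fix any $\theta$, and prescribe $\sigma$ on a set $P\subset\mathbb Z_p$ with $|P|\le(R-1)GB$. If $\sigma$ is uniform subject to this prescription and the slice is independent of it, the test passes with probability at most $1/8$.

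*Step 2: the claim implies the theorem.* Fix $\theta$, take $\sigma$ uniform, and test $R$ independent slices in turn. Given the earlier slices and the values they involved, $\sigma$ is uniform subject to those values. By the claim, all tests pass with probability at most $8^{-R}$. A good pair passes them all with probability at least $2^{-R}$. Hence
$$\Pr_\sigma[(\sigma,\theta)\text{ is good}]\le4^{-R}.$$
Summing over the $2^R$ values of $\theta$ gives the theorem.

It remains to prove the claim. Put $N=|P|+GB\le7R^3$.

*Step 3: an ideal experiment.* A *symbol* is a pair $(\lambda,c)\in\mathbb Z_p^2$. Its *value* is $\lambda\,\iota(\xi)+c$, and it is *moving* if $\lambda\ne0$. Let $\sigma_0$ be a uniform labeling with the prescribed values on $P$. Give $(0,c)$ the *name* $\sigma_0(c)$, and give the moving symbols independent uniform names in $\mathcal Y$. The labeling $\sigma_0$, the moving names and the slice are mutually independent.

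The ideal run at $s$ keeps its own list of symbols, initially $\{(0,c):c\in P\}$. It enters the symbols $(1,\iota A_\alpha(\psi(s)))$ and uses their names as the labels of its input. Oracle calls are handled by two rules.

- A submitted label $y$ is interpreted as the first listed symbol named $y$. If there is none, it is interpreted as $(0,\sigma_0^{-1}(y))$, which is entered in the list.
- A call with interpreted arguments $e,e'$ and coefficients $i,j,c$ is answered by the name of $ie+je'+(0,c)$. This symbol is entered in the list.

The test is otherwise unchanged. No ideal run depends on $\xi$. Each adds at most $B$ symbols, and all lists together contain at most $N$ symbols. A *clash* is a pair of distinct symbols in these lists with the same name or the same value. We show that
$$\Pr_{\rm real}[\text{pass}]\le\Pr_{\rm ideal}[\text{pass or clash}].\tag{5}$$

Fix the slice. Consider a possible clash-free record of all entered symbols and their names. It defines a partial bijection from values to names, extending the prescription by, say, $\ell$ pairs. If $\sigma$ extends this partial bijection, the real runs reproduce the ideal ones. This has probability
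$$\prod_{j=0}^{\ell-1}(p-|P|-j)^{-1}.$$
If $\ell_1$ of the $\ell$ symbols are moving, the record has ideal probability
$$p^{-\ell_1}\prod_{j=0}^{\ell-\ell_1-1}(p-|P|-j)^{-1},$$
which is no larger.

A labeling $\sigma$ extends at most one clash-free record. Indeed, the next symbol is determined by the record so far, except for a newly submitted label $y$, when it must be $(0,\sigma^{-1}(y))$. Each name is then $\sigma$ of the corresponding value. Summing over the clash-free records that fail the test proves (5).

*Step 4: three unlikely events.* All probabilities now refer to the ideal experiment.

**Clash.** The lists are independent of $\xi$, and two distinct symbols have equal values for at most one value of $\iota(\xi)$. A clash of values thus has probability at most $2N^2R^{-10}$.

Within one run, entering a newly submitted label creates no clash of names. Every other new symbol has a name that, given the history of that run, is uniform on at least $p-N\ge p/2$ labels. So a clash of names within a given list has probability at most $2BN/p$.

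Distinct non-moving symbols have distinct names. Any remaining clash of names therefore involves a symbol in the list of some run $s$ and a moving symbol that is in the list of some run $s'$ but not in that of $s$. Execute $s$ first and then $s'$. Each such moving symbol receives a fresh uniform name, so the probability for this pair of runs is at most $BN/p$. Altogether,
$$\Pr[\text{clash}]\le2N^2R^{-10}+3G^2BN/p=O(R^{-4}).\tag{6}$$

**Overlap.** This is the event that two runs on opposite facets list a common moving symbol. Fix $s,s'$ with $s_i=0$ and $s'_i=1$. The run at $s$ does not depend on $v_i$. Condition on that run, on $\sigma_0$, on all $v_j$ with $j\ne i$, and on the fractional part of $\psi(s')$. Then $\lfloor\psi(s')\rfloor$ is uniform on a box with $d^5$ points per side. So $\kappa=\iota\lfloor\psi(s')\rfloor$ is uniform on $R^5$ residues.

Write the symbols of the run at $s'$ as $(\lambda,c+\lambda\kappa)$. This change of coordinates is linear and fixes the non-moving symbols. In the coordinates $(\lambda,c)$, neither the input symbols nor the two rules involve $\kappa$. Consider a copy of this run in which every new moving symbol gets a fresh independent name. Its list of pairs $(\lambda,c)$ is independent of $\kappa$.

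The run and its copy can be coupled to agree until a moving symbol from the list of $s$ is first entered. An overlap thus requires $c+\lambda\kappa=c'$ for some pair $(\lambda,c)$ of the copy and some symbol $(\lambda,c')$ of the run at $s$, with $\lambda\ne0$. At most $B^2$ values of $\kappa$ allow this. Hence
$$\Pr[\text{overlap}]\le G^2B^2R^{-5}=O(R^{-1}).\tag{7}$$

**Crowding.** For a latent vertex $\zeta$, run $\mathbf D_\theta(\zeta)$ with the ordinary group oracle of $\sigma_0$. Let $Y(\zeta)$ consist of all labels it submits, together with the $d+1$ strings read from the blocks of its output. Then $|Y(\zeta)|\le B$, and $Y(\zeta)$ is determined by $\sigma_0$. For a latent simplex $\Sigma$, let $Y(\Sigma)$ be the union of these sets over its vertices. Crowding is the event that, for some $\Sigma$, at least $r+1$ distinct listed moving symbols have names in $Y(\Sigma)$.

Condition on $\sigma_0$ and the slice, and execute all runs in a fixed order. The names of the distinct moving symbols, in order of first appearance, can be taken from a sequence of $GB$ independent uniform labels. For a fixed $\Sigma$, the probability that $r+1$ of these lie in $Y(\Sigma)$ is at most
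$$\big(GB\cdot(k+1)B/p\big)^{r+1}\le R^{-6(r+1)}.$$
Summing over simplices and using (4),
$$\Pr[\text{crowding}]\le R^{r}R^{-6(r+1)}\le R^{-6}.\tag{8}$$

*Step 5: passing forces one of these events.* Suppose the ideal test passes with no clash and no overlap. For each $s$, consider the labels submitted by the decoder, in order, followed by the string read from its output. By (T1), the last of these is the name of a listed moving symbol. Take the first one that, when it occurs, is the name of a moving symbol in the list of this run. Color $s$ by that symbol.

Every earlier call of the decoder had non-moving arguments, so it was answered exactly as by the group oracle of $\sigma_0$. The decoder's only input is $\zeta_s$. Therefore the name of the color of $s$ belongs to $Y(\zeta_s)$.

Since there is no overlap, no color occurs on two opposite facets. Lemma 7 gives a cell whose corners carry $r+1$ colors. By (T2), the points $\zeta_s$ at these corners are vertices of one simplex $\Sigma$. The $r+1$ colors are distinct listed moving symbols with names in $Y(\Sigma)$, so crowding occurs.

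By (5)–(8), the real test passes with probability $O(R^{-1})$, which is at most $1/8$ for large $d$. This proves the claim and the theorem. $\square$

**Proof of Corollary 4.** Apply Theorem 1 to the CAE of Theorem 2(2), with $\epsilon=1/12$ and $\Lambda=2d^{a_0}$. For $d+2\le k\le d^2$, take $r=\lfloor k/(d+2)\rfloor$, $L=d+1$ and $K=dL^2$, and pad the code with zeros.

For $k=2d(d+2)$, repeat charts so that $L=2d+1$, and take $r=2d$ and the least admissible $K$. The covering assumption holds because $\mathcal M_\sigma$ is a $d^{a_0}$-Lipschitz image of $[0,1]^d$.

In both cases the shifts take $O(d\log d)$ bits, an evaluation takes $O(d^3)$ oracle calls, and the Lipschitz constants are polynomial in $d$. Theorem 3 gives the matching lower bounds. $\square$
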